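# Tracing Horn Derivations to Their Roots With Almost the Fewest Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of tracing a conclusion back to a root cause in a known derivation-DAG, using queries of the form "does $x$ lead to $y$?". For every DAG we determine the optimal number $R$ of queries, over all randomized methods, to within a factor polylogarithmic in $R$. The only obstacle to fast tracing is the presence of a long unpredictable path. For every $\epsilon>0$ we give a polynomial time algorithm that uses $O(R^{1+\epsilon})$ queries on every DAG. It needs only yes/no answers, although it competes with methods that also receive hints.

## 1 Introduction

Angluin's incremental learner for Horn sentences [3] must repeatedly locate an incorrect clause in a derivation of a false conclusion. For derivation trees, Shapiro [17] does this by divide and conquer. Angluin observed that his method does not carry over to derivation-DAGs. She proposed splitting a DAG along closed sets with small boundaries, noted that such sets may not exist, and deferred the problem. Later work showed that polynomial time learning does not need her hints [4, 11], but did not address this question: how many queries does a given derivation require, and can a learner efficiently find the right ones?

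We answer it for *path queries*, the yes/no form of the queries in her graph model [3, Section 6]. A DAG $D$ is known, a subgraph of it is unknown, and we must find a source of the subgraph that leads to the sink of $D$. Let $R=R(D)$ be the fewest queries with which any randomized method can do this, with unlimited computation and with hints. Let $U=U(D)$ be the greatest number of pieces in an unpredictable path of $D$. Both quantities are defined precisely below.

**Theorem 1** *For every DAG $D$ with $n\ge2$ nodes and one sink,*

$$\Omega\!\left(U/\log^2 (2U)\right)\ \le\ R\ \le\ O\!\left(U\log^6 (2U)\right).$$

*Moreover, there are randomized algorithms that take $D$ as input, make only path queries, and find a root with probability at least $2/3$, within the following bounds.*

1. *For each fixed $\epsilon>0$: time polynomial in $n$, and $O(R^{1+\epsilon})$ queries.*
2. *Time $n^{O(\log^3 n)}$, and $O(R\log^8(2R))$ queries.*

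The query bounds have no separate dependence on the size, depth or fan-in of $D$.

**Earlier work.** The deterministic problem with queries about single nodes is the game of Raz and McKenzie [16]. Its value is the reversible pebbling price [7], which is PSPACE-hard to compute [8]. No deterministic method can satisfy Theorem 1, since randomization can save almost a square root (Section 3.3). The case of a single error that affects all its descendants is studied in [9].

For randomized methods, the standard upper bound is the sampling argument of Aldous [2]. Lower bounds from hidden paths are known for particular DAGs [12, 14], and for local search on grids, vertex-transitive graphs and expanders [1, 2, 6, 10, 18]. Sun and Yao [18] use paths that are random at many scales. Our notion of unpredictability adapts the predictability profile of Benjamini, Pemantle and Peres [5].

Our lower bound belongs to this tradition. The main contribution is the converse: whenever the hidden path method fails, linear programming duality turns its failure into an algorithm. We know of no earlier characterization of this kind for all DAGs.

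## 2 Preliminaries

### 2.1 Unpredictable paths

The nodes of $D$ are numbered $1,\dots,n$ in topological order, and $z=n$ is the sink. Logarithms are to base 2.

A *piece* is a directed path in $D$, possibly with no edges. A piece from $u$ to $v$ *visits* all its nodes except $v$.

Consider a random sequence of pieces $P_1,\dots,P_M$, where $P_t$ goes from $v_t$ to $v_{t-1}$, $v_0=z$, and $v_M\ne v_{M-1}$. The sequence extends a path backwards from the sink. It is *$C$-unpredictable* if for all $i\ge0$, all $k\ge1$ with $i+k\le M$, and every node $x$,

$$\Pr[\text{one of }P_{i+k},\dots,P_M\text{ visits }x\mid P_1,\dots,P_i]\le C/k .$$

Define $U(D)$ to be the largest $M$ for which a $1$-unpredictable sequence exists. A single edge into $z$ shows that $U\ge1$. Lemma 3 will show that $U$ is finite.

**Lemma 2** *If $C$ is a positive integer and there is a $C$-unpredictable sequence of $M$ pieces, then $M\le4CU$.*

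We may assume $M\ge 2C$. Join the pieces in consecutive groups of $2C$, adding any left over to the last group. For $k\ge2$ the probability to be bounded is at most $C/(2C(k-1))\le1/k$, and for $k=1$ there is nothing to prove. Thus $U\ge\lfloor M/(2C)\rfloor$, so $M<2C(U+1)\le4CU$. Q.E.D.

### 2.2 An example

The pyramid of height $h=2^m$, $m\ge1$, has nodes $(t,y)$ for $0\le y\le t\le h$. There are edges into $(t,y)$ from $(t+1,y)$ and $(t+1,y+1)$. The following construction is in the manner of Häggström and Mossel [13].

For each $0\le j<m$, divide the times $1,\dots,h$ into runs of length $2^j$, and give each run an independent number uniform in $[0,1/m]$. The slope at time $t$ is the sum of the numbers of the $m$ runs containing $t$. Let $v_t=(t,y_t)$, where $y_t$ is the integer part of the sum of the first $t$ slopes.

The times $i+1,\dots,i+k$ contain a whole run of length at least $k/4$. Its number is independent of the first $i$ pieces and of all the other numbers. For $t\ge i+k$ it spreads the sum of the first $t$ slopes over an interval of length at least $k/(4m)$. The sequence is therefore $4m$-unpredictable, and $U=\Omega(h/\log h)$. By Theorem 1, simply walking down from the sink, with $2h$ queries, is nearly optimal here.

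## 3 Formalization of the tracing problem

### 3.1 Roots and queries

There is an unknown graph $G_*$ with the same nodes as $D$ and an arbitrary subset of its edges. We write $x\rightsquigarrow y$ if $G_*$ has a path of length at least zero from $x$ to $y$. A *root* is a node $x$ such that $x\rightsquigarrow z$ and no edge of $G_*$ enters $x$. A root always exists.

A *path query* proposes $(x,y)$ and is told whether $x\rightsquigarrow y$. A *request for a hint*, as in [3], is a path query in which a positive answer for $x\neq y$ also says that $(x,y)$ is an edge of $G_*$, or else names an intermediate node of some path from $x$ to $y$.

Define $R(D)$ to be the least $t$ such that some randomized algorithm, making at most $t$ requests for hints, outputs a root with probability at least $2/3$ for every $G_*$ and every choice of hints. Then $1\le R\le n-1$.

### 3.2 Interpretation for Horn sentences

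**Two literals per clause.** Suppose $\phi$ is an acyclic conjunction of clauses $(x\to y)$, and the correct sentence $\phi_*$ consists of an unknown subset of them. Let $D$ and $G_*$ be their graphs, restricted to the variables with a path to $z$ in the graph of $\phi$. A path query is the ordinary query "does $\phi_*$ imply $(x\to y)$?". A root is a basic premise for $z$: a variable that implies $z$ and is implied by no other variable.

**General derivations.** Suppose $\phi$ derives a clause $(A\to z)$ that $\phi_*$ does not imply. Let $D$ be the derivation-DAG with the nodes in $A$ removed. Call $x$ *false* if $\phi_*$ does not imply $(A\to x)$, and let $G_*$ consist of the edges of $D$ between false nodes. A root is a false node whose antecedents are all true, so its clause is incorrect. A path query asks whether the error in $y$ can be traced to $x$ through false intermediate conclusions. This is stronger than asking whether a single node is false; see Section 8.

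### 3.3 Why randomization is needed

Let $d$ be the largest in-degree in $D$. Following Aldous [2], ask whether $x\rightsquigarrow z$ for about $\sqrt{nd}$ random nodes $x$. Start at the least node known to lead to $z$, and walk down to a root. This takes $O(\sqrt{nd})$ queries in expectation.

In contrast, a deterministic root finder with $t$ queries gives a strategy with $2t$ queries in the Raz–McKenzie game. In that game one asks whether nodes are false, the sink is false, and one seeks a false node with no false predecessor.

To see this, maintain a path from a false node $v$ to $z$, and answer the finder as if this path were $G_*$. When the finder names a new node $x<v$, extend the path to $x$ if $x$ is false and can be joined to $v$ avoiding all excluded nodes. Otherwise exclude $x$. A false predecessor of the final $v$ would never have been excluded. Both it and $v$ would then be possible unique roots, which a correct finder cannot allow. So the final $v$ has no false predecessor.

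The value of the game is at least the ordinary pebbling price [7], which is $\Omega(n/\log n)$ for certain DAGs with $d=2$ [15]. On these DAGs, deterministic methods need $\Omega(n/\log n)$ queries while $R=O(\sqrt n)$.

## 4 The lower bound

**Lemma 3** *If there is a $1$-unpredictable sequence of $M$ pieces, then $R+1\ge M/(300\log^2(2M))$.*

Let $G_*$ consist of the edges of the random pieces. Its only root is $v_M$. When a hint is due for $(x,y)$, give the successor of $x$ on the path. By fixing the coins of an optimal algorithm, we get a deterministic algorithm that succeeds with probability at least $2/3$.

Call each query, and also the final output, a *move*. There are at most $T=R+1$ moves, each naming at most two nodes. The *counter* is the largest index of a piece that visits a node named so far, or $0$ if there is none. Success requires the counter to reach $M$, so its expected final value is at least $2M/3$.

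Moves that raise the counter by at most one contribute at most $T$. For $k$ a power of two with $2k\le M$, call a move a *$k$-jump* if it raises the counter by at least $2k$ and less than $4k$. Put $m=\log(2M)$ and $\delta=1/(24m)$.

Fix $k$. For a multiple $c\ge0$ of $k$, let *stretch $c$* consist of the moves begun with the counter in $(c-k,c]$. A $k$-jump in stretch $c$ ends that stretch and names a node visited by one of $P_{c+k},\dots,P_M$. There are at most $M/k$ possible values of $c$ for such a jump.

Run the algorithm against the graph consisting of $P_1,\dots,P_c$ alone. Let $Y$ be the set of nodes named in the first $\lfloor\delta k\rfloor$ moves of stretch $c$ in that run. Then $Y$ is determined by $P_1,\dots,P_c$, and $|Y|\le2\delta k$.

This run and the real one make the same moves, up to and including the first move that takes the real counter above $c$. So if a $k$-jump occurs among the first $\lfloor\delta k\rfloor$ moves of the real stretch $c$, then one of $P_{c+k},\dots,P_M$ visits $Y$. This has probability at most $2\delta$.

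Every other $k$-jump ends a stretch of more than $\delta k$ moves, and there are at most $T/(\delta k)$ such stretches. The expected contribution of all $k$-jumps is therefore at most

$$4k\left(\frac{2\delta M}{k}+\frac{T}{\delta k}\right)=8\delta M+\frac{4T}{\delta}.$$

There are at most $m$ values of $k$. Hence $2M/3\le T+M/3+96m^2T$, which gives the bound. Q.E.D.

## 5 Routes

Unpredictability imposes constraints for each possible history, and there are exponentially many histories. We now give a sufficient condition in which the relevant history is summarized by a few intervals of the topological order. Fix integers $\lambda\ge2$ and $L\ge1$.

### 5.1 Ports and legs

A *port* $\sigma$ at node $u$ consists of numbers $p_0,\dots,p_{L-1}\in\{1,\dots,u\}$ and a bit saying whether $\sigma$ is *marked*. Its *windows* are the intervals

$$J_b(\sigma)=\{x:p_b\le x<u\},\qquad 0\le b<L,$$

which may be empty. There are $N\le2n^{L+1}$ ports. The *full port* at $u$ is unmarked and has every $p_b=1$.

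For $1\le e\le L$, let $s_e(\sigma,x)$ be the least $b<e$ such that $x\in J_b(\sigma)$, or $e$ if there is none. This number is non-decreasing in $e$. Informally, a port permits the continuation of a path to visit each node of window $b$ with probability $\lambda^{-b}$.

A *step* from $v$ consists of a piece from some node $u$ to $v$, and a port at $u$. The port may be marked only if $u\ne v$. The next step is taken from $u$.

In a sequence of $\lambda^a$ steps, an *$e$-leg*, for $1\le e\le a$, consists of the steps numbered $r\lambda^{e-1}+1,\dots,(r+1)\lambda^{e-1}$ for some integer $r\geq0$. The leg is *initial* if $\lambda$ divides $r$.

For $0\le a\le L$, an *$a$-route from $v$* is a random sequence of $\lambda^a$ steps, beginning from $v$, with the following properties. They must hold for every $e$-leg and every node $x$, conditional on any outcome of the steps before the leg.

- **(R1)** If the leg is not initial and $\sigma$ is the port just before it, the leg visits $x$ with probability at most $\lambda^{-s_e(\sigma,x)}$.
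- **(R2)** For each $b<e$, the last port $\tau$ of the leg satisfies $\Pr[x\in J_b(\tau)]\le\lambda^{b-e}$.

Thus a leg may be predictable inside the windows, but the positions of the windows must themselves be unpredictable.

A $0$-route is any random step. An $a$-route consists of $\lambda$ successive $a$-legs. Conditional on the past, each is an $(a-1)$-route that also satisfies (R1) and (R2) with $e=a$. Conversely, any such concatenation is an $a$-route. We may regard the first leg as following the full port at $v$, for which (R1) says nothing.

A *complete route* is an $L$-route from $z$ whose last port is always marked.

**Lemma 4** *If a complete route exists, then $\lambda^{L-1}\le8L(L+1)U$.*

Let $M=\lambda^L$ and $C=2\lambda L(L+1)$. By Lemma 2 it suffices to show that the pieces of the route are $C$-unpredictable. The mark ensures that $v_M\ne v_{M-1}$.

Fix $i$, $k$ and $x$, where $i+k\le M$ and, without loss of generality, $k\ge2$. Let $e$ be largest such that $2\lambda^{e-1}\le k$. Then $1\le e\le L$ and $\lambda^e>k/2$. Choose a multiple $t$ of $\lambda^{e-1}$ with $i+\lambda^{e-1}\le t<i+k$.

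Partition the steps after $t$ into legs as follows. At position $t'<M$, let $\lambda^{e'-1}$ be the largest power of $\lambda$ dividing $t'$, and take the $e'$-leg that begins with step $t'+1$. This leg is not initial, and $e\le e'\le L$. The values of $e'$ do not decrease, and each occurs at most $\lambda-1$ times. So there are fewer than $\lambda L$ legs.

Consider one of them, and let $\sigma$ be the port of step $t'$. By (R1), given the first $t'$ steps, the leg visits $x$ with probability at most

$$\lambda^{-s_{e'}(\sigma,x)}\le\lambda^{-s_e(\sigma,x)}\le\lambda^{-e}+\sum_{b<e}\lambda^{-b}\,\mathbf 1[x\in J_b(\sigma)].$$

The port $\sigma$ ends an $e$-leg lying entirely after step $i$. By (R2), given the first $i$ steps, the right side has expectation at most $(L+1)\lambda^{-e}$. Summing over the legs gives at most $\lambda L(L+1)\lambda^{-e}\le C/k$. Averaging over the ports of the first $i$ steps preserves this bound. Q.E.D.

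### 5.2 Routes form a linear program

The *profile* of a route is the pair $(f,\pi)$, where $f(x)$ is the probability that the route visits $x$, and $\pi$ is the distribution of its last port. Write $|\pi|=\sum_\tau\pi(\tau)$.

**Lemma 5** *The nonnegative multiples of the profiles of $a$-routes from $v$ form a projection of the solution set of a homogeneous linear system. The system can be constructed in time $(\lambda N)^{O(L)}$.*

Call the set in question $K_a(v)$.

For $a=0$, use a nonnegative flow on the edges among the nodes at most $v$. At each $u<v$, outflow minus inflow must equal the total of $\pi$ over the ports at $u$, and $f(u)$ is the outflow. The other values of $f$ are zero. The nonnegative vector $\pi$ must vanish on ports above $v$ and on marked ports at $v$. Decomposing the flow into paths shows that this describes $K_0(v)$.

For $a\ge1$, take a pair $(f_{j,\sigma},\pi_{j,\sigma})\in K_{a-1}(u)$ for every $1\le j\le\lambda$ and every port $\sigma$, where $u$ is the node of $\sigma$. For all $x$ and all $b<a$, require

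$$f_{j,\sigma}(x)\le\lambda^{-s_a(\sigma,x)}|\pi_{j,\sigma}|,\qquad
\sum_{\tau:\,x\in J_b(\tau)}\pi_{j,\sigma}(\tau)\le\lambda^{b-a}|\pi_{j,\sigma}| .$$

Require $\pi_{1,\sigma}=0$ unless $\sigma$ is the full port at $v$, and require $|\pi_{j+1,\sigma}|=\sum_\tau\pi_{j,\tau}(\sigma)$ for $j<\lambda$. Put $f=\sum_{j,\sigma}f_{j,\sigma}$ and $\pi=\sum_\sigma\pi_{\lambda,\sigma}$. Adding the vectors $f_{j,\sigma}$ is correct because no node is visited twice.

A route gives a solution. Sum the conditional profiles of its $j$th leg over all histories ending in $\sigma$, weighted by their probabilities. The sum lies in $K_{a-1}(u)$, which by induction is a convex cone.

Conversely, a solution with $|\pi|=1$ gives a route. On reaching port $\sigma$ after $j-1$ legs, follow an $(a-1)$-route whose profile is $(f_{j,\sigma},\pi_{j,\sigma})/|\pi_{j,\sigma}|$. A solution with $|\pi|=0$ has $f=0$.

Each level of the construction multiplies the size of the system by a polynomial in $\lambda N$. Q.E.D.

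In particular, linear programming decides whether a complete route exists.

## 6 The tracing algorithm

We now show how to find a root when there is no complete route.

### 6.1 Costs and prices

Let $W$ assign finite nonnegative weights to nodes, and let $\Phi$ assign values in $[0,\infty]$ to ports. The *$(W,\Phi)$-cost* of a route with profile $(f,\pi)$ is $W\cdot f+\Phi\cdot\pi$, where $\infty\cdot0=0$.

Fix $a\ge1$. A *leg after $\sigma$* is an $(a-1)$-route from the node of $\sigma$ that satisfies (R1) for $\sigma$, and (R2), both with $e=a$. Put $\Phi_\lambda=\Phi$. For $j=\lambda,\dots,1$, let $\Phi_{j-1}(\sigma)$ be the least $(W,\Phi_j)$-cost of a leg after $\sigma$. If the value of $\Phi_0$ at the full port at $v$ is finite, concatenating optimal legs gives an $a$-route from $v$ with that cost.

**Lemma 6** *Let $\sigma$ be a port at $u$, and let $\theta'\le\Phi_{j-1}(\sigma)$ be finite. There are nonnegative node weights $\alpha,\beta_0,\dots,\beta_{a-1}$, with $\alpha$ supported on the nodes $x<u$ outside $J_0(\sigma)$, having the following property. Put*

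$$S=\sum_x\alpha(x)\lambda^{-s_a(\sigma,x)}+\sum_{b<a}\sum_x\beta_b(x)\lambda^{b-a},
\qquad
\beta(\tau)=\sum_{b<a}\ \sum_{x\in J_b(\tau)}\beta_b(x).$$

*Then every $(a-1)$-route from $u$ has $(W+\alpha,\Phi_j+\beta)$-cost at least $\theta'+S$.*

Let $K$ be the polytope of profiles of $(a-1)$-routes from $u$ that give probability zero to the ports where $\Phi_j=\infty$. Other routes have infinite cost and need no attention. If $K$ is empty, take all the weights to be zero.

The legs after $\sigma$ are selected from $K$ by the linear inequalities (R1) and (R2). We omit (R1) for $x\in J_0(\sigma)$ and for $x\ge u$, where it holds automatically. Attach multipliers $\alpha(x)$ and $\beta_b(x)$ to the remaining inequalities. The Lagrangian is

$$(W+\alpha)\cdot f+(\Phi_j+\beta)\cdot\pi-S .$$

If the inequalities have a solution in $K$, linear programming duality gives multipliers for which the minimum of the Lagrangian over $K$ is $\Phi_{j-1}(\sigma)$.

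If they have no solution in $K$, some nonnegative combination of their violations is bounded below by a positive number throughout $K$. A sufficiently large multiple of this combination makes the Lagrangian at least $\theta'$. Q.E.D.

The prices $\alpha$ will tell the algorithm which nodes to sample. The prices $\beta_b$ will tell it where to end its next windows.

### 6.2 The procedure *Trace*

Let $Q=(Q_0,\dots,Q_{L-1})$ be a list of sets of nodes, called *barriers*. A port *avoids* $Q$ if each window $J_b$ is disjoint from $Q_b$. The *widest port at $u$ avoiding $Q$* is unmarked, and has $p_b$ equal to one more than the largest element of $Q_b$ below $u$, or $p_b=1$ if there is none. Put

$$\Gamma=\lceil2\ln(15L^2\lambda^{L+1})\rceil .$$

**The procedure** *Trace*$(a,v,W,\Phi,\theta)$

The input condition is that $\theta$ is finite and every $a$-route from $v$ has $(W,\Phi)$-cost at least $\theta$. The output is a node $v'\rightsquigarrow v$ and a list of barriers.

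1. Set $u=v$ and make every $Q_b$ empty. If $a=0$, return $(u,Q)$.
2. Compute $\Phi_0,\dots,\Phi_\lambda$. Perform steps (3) through (6) for $j=1,\dots,\lambda$, and then return $(u,Q)$.
3. Let $\sigma$ be the widest port at $u$ avoiding $Q$, and let $\theta'=\min(\theta,\Phi_{j-1}(\sigma))$. Obtain $\alpha$, the $\beta_b$, and $S$ from Lemma 6.
4. If $S>0$, make the following *probe*, in stages $b=1,\dots,a$. Stage $b$ consists of $\Gamma\lambda^b$ independent draws. A draw selects each node $x$ having $s_a(\sigma,x)=b$ with probability $\alpha(x)/(S\lambda^b)$, and selects nothing with the remaining probability. Ask whether $x\rightsquigarrow u$ for each selected node. At the first answer *yes*, set $u=x$ and go back to step (3) with the same $j$.
5. Replace $(u,Q)$ by the output of *Trace*$(a-1,u,W+\alpha,\Phi_j+\beta,\theta'+S)$.
6. If $S>0$, then for each $b<a$ scan the nodes in increasing order, keeping a running total of $\beta_b$. Add to $Q_b$ each node at which the total reaches or passes a new positive multiple of $S/(2L)$.

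The probabilities in a draw sum to at most one, by the definition of $S$. Lemma 6 supplies the input condition of the recursive call.

A probe that is answered *yes* forces us to discard its prices and start again. The next lemma shows that this is affordable: the more queries the probe made, the scarcer the kind of barrier it carries us past.

**Lemma 7** *A call to Trace with $a=L$ makes at most $5L^2\lambda^{L+1}$ probes and at most $9\Gamma L^3\lambda^{L+2}$ queries, including those in recursive calls.*

The total weight of $\beta_b$ is at most $S\lambda^{a-b}$, so step (6) adds at most $2L\lambda^{a-b}$ nodes to $Q_b$. Step (5) replaces the old barriers. By induction on $a$, throughout a call at level $a$ we have $|Q_b|\le4L\lambda^{a-b}$ for $b<a$, and $Q_b$ is empty for $b\ge a$.

Fix one value of $j$ in such a call. The barriers do not change while steps (3) and (4) are repeated.

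Suppose a probe is answered *yes* at node $x$ in stage $b$. Then $x<u$ and $x\notin J_{b-1}(\sigma)$. Since $\sigma$ is widest, some $y\in Q_{b-1}$ satisfies $x\le y<u$. Moving to $x$ therefore decreases the number of elements of $Q_{b-1}$ below the current node. So at most $4L\lambda^{a-b+1}$ probes end with *yes* in stage $b$. Each of them makes at most $2\Gamma\lambda^b$ queries.

The final probe makes at most $2\Gamma\lambda^a$ queries. The total for this $j$, apart from the recursive call, is at most

$$8\Gamma L^2\lambda^{a+1}+2\Gamma\lambda^a\le9\Gamma L^2\lambda^{a+1}.$$

Every answer *yes* also carries us past an element of $Q_0$. Hence there are at most $1+4L\lambda^a\le5L\lambda^a$ probes for this $j$.

There are $\lambda^{L-a}$ calls at level $a$, each with $\lambda$ values of $j$. Summing over $a=1,\dots,L$ gives both bounds. Q.E.D.

### 6.3 Correctness

Call a probe *unlucky* if it receives no answer *yes*, although the nodes $x\rightsquigarrow u$ have total $\alpha$-weight greater than $S/2$.

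Let $w_b$ be the part of this weight on nodes with $s_a(\sigma,x)=b$. Given everything before the probe, the probability of no answer *yes* is

$$\prod_{b=1}^a\left(1-\frac{w_b}{S\lambda^b}\right)^{\Gamma\lambda^b}\le\exp\Big(-\frac{\Gamma}{S}\sum_b w_b\Big).$$

So each probe is unlucky with conditional probability at most $\exp(-\Gamma/2)$. By Lemma 7 and the choice of $\Gamma$, with probability at least $2/3$ no probe is unlucky.

For $y\rightsquigarrow v$, let $W(y,v)$ be the total $W$-weight of the nodes $x$ such that $y\le x<v$ and $x\rightsquigarrow v$. This quantity is unknown to the algorithm. If $y\rightsquigarrow u\rightsquigarrow v$, transitivity gives

$$W(y,v)\ge W(y,u)+W(u,v).\tag{1}$$

Say that $(v',Q)$ *allows* a port $\tau$ at $y$ if $y\rightsquigarrow v'$, the port avoids $Q$, and $y\ne v'$ in case the port is marked.

**Lemma 8** *Suppose Trace$(a,v,W,\Phi,\theta)$ returns $(v',Q)$ and none of its probes, including those in recursive calls, is unlucky. Then every port $\tau$ allowed by $(v',Q)$, at a node $y$, satisfies*

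$$W(y,v)+\Phi(\tau)\ge\theta .$$

We use induction on $a$. For $a=0$ we have $v'=v$. A path in $G_*$ from $y$ to $v$, together with $\tau$, is a step and hence a $0$-route. Its cost is at most $W(y,v)+\Phi(\tau)$, and is at least $\theta$ by the input condition.

Let $a\ge1$. We show by induction on $j$ that after iteration $j$, every port $\tau$ allowed by the current $(u,Q)$, at a node $y$, satisfies

$$W(y,v)+\Phi_j(\tau)\ge\theta.\tag{2}$$

The case $j=\lambda$ is the lemma.

Let $u$, $\sigma$, $\theta'$, $\alpha$, $\beta$ and $S$ have their values on entry to step (5) in iteration $j$. We first claim that

$$W(u,v)+\theta'\ge\theta.\tag{3}$$

If $j=1$, then $\sigma$ is the full port at $v$, so $\alpha=0$ and $u$ has not moved. The input condition gives $\Phi_0(\sigma)\ge\theta$. If $j>1$, then $\sigma$ is allowed by the pair held at the end of iteration $j-1$, and (2) applies to it. In either case $W(u,v)+\Phi_{j-1}(\sigma)\ge\theta$. Since $W(u,v)\ge0$, this gives (3).

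Now let $\tau$, at $y$, be allowed after step (6). It is also allowed by the output of the recursive call. The inductive hypothesis for $a-1$ gives

$$W(y,u)+\alpha(y,u)+\Phi_j(\tau)+\beta(\tau)\ge\theta'+S .$$

If $S=0$, then $\alpha$ and $\beta$ vanish. Otherwise, the last probe received no *yes* and was not unlucky, so $\alpha(y,u)\le S/2$. Each window $J_b(\tau)$ avoids the barriers added in step (6), so its $\beta_b$-weight is less than $S/(2L)$. Hence $\beta(\tau)\le S/2$. In both cases,

$$W(y,u)+\Phi_j(\tau)\ge\theta'.$$

Combining this with (1) and (3) proves (2). Q.E.D.

**Theorem 9** *If there is no complete route for $\lambda$ and $L$, a root can be found with probability at least $2/3$ using $O(L^4\lambda^{L+2}\log\lambda)$ path queries.*

Let $W=0$, and let $\Phi$ be $0$ on marked ports and $\infty$ on unmarked ports. Every $L$-route from $z$ has infinite cost, so we may call *Trace*$(L,z,W,\Phi,1)$. Output the node $v'$ that it returns. Certainly $v'\rightsquigarrow z$.

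Suppose no probe is unlucky. If $(y,v')$ were an edge of $G_*$, the marked port at $y$ with empty windows would be allowed, and Lemma 8 would give $0\ge1$. Thus $v'$ is a root. The number of queries follows from Lemma 7, since $\Gamma=O(L\log\lambda)$. Q.E.D.

## 7 Running time and choice of parameters

**Lemma 10** *The test for a complete route, and the algorithm of Theorem 9, run in time $(\lambda n)^{O(L^3)}$.*

The systems of Lemma 5 have size $B=(\lambda n)^{O(L^2)}$. Each value $\Phi_j(\sigma)$ is the optimum of a single such system, using only legs $j+1,\dots,\lambda$ and starting at $\sigma$. Infinite costs are handled by constraining the corresponding probabilities to be zero. The prices in Lemma 6 come from a dual optimal solution, or from a certificate of infeasibility, for a system of the same size.

These computations take time polynomial in $B$ and in the length of the rational data. The length of the data grows by a factor of at most $B^{O(1)}$ at each level of recursion, so it remains $B^{O(L)}$. By Lemma 7, the number of linear programs solved is $B^{O(1)}$. Q.E.D.

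We can now prove Theorem 1. Its lower bound is Lemma 3, which also gives

$$U=O(R\log^2(2R)).\tag{4}$$

For the upper bound, set $\lambda=2$ and find the least $L$ for which there is no complete route. By Lemma 4 such an $L$ exists, and either $L=1$ or $2^{L-2}\le8L^2U$. Thus $L=O(\log(2U))$ and $2^L=O(L^2U)$. Theorem 9 uses $O(U\log^6(2U))$ queries, which is $O(R\log^8(2R))$ by (4). Since $R<n$, we have $L=O(\log n)$, and Lemma 10 gives the running time in part 2.

For part 1, fix $L\geq 2$ with $3/(L-1)<\epsilon$, and find the least $\lambda\ge2$ for which there is no complete route. By Lemma 4, or trivially if $\lambda=2$,

$$(\lambda-1)^{L-1}\le8L(L+1)U .$$

Theorem 9 uses $O(U^{1+3/(L-1)}\log(2U))$ queries, which is $O(R^{1+\epsilon})$ by (4). Here $L$ is constant and $\lambda$ is bounded by a polynomial in $n$, so the running time is polynomial. Q.E.D.

## 8 Comments

Angluin suggested that a derivation should be hard to follow when it has no good division along closed sets. For tracing with path queries, Theorem 1 identifies the obstacle, up to polylogarithmic factors, as the presence of a long unpredictable path.

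Two further facts follow from the proof. The lower bound uses only graphs $G_*$ consisting of one path, while the algorithm handles all subgraphs. So single paths are the hardest instances, up to a factor polylogarithmic in $R$. Also, the lower bound permits hints and the algorithm uses none, so adversarially chosen hints save at most such a factor.

For general Horn derivations, one may wish to ask only whether individual nodes are false. Lemma 3 still applies: if the false nodes are those of the hidden path, asking about $x$ is the same as asking whether $x\rightsquigarrow z$. We have not proved the upper bound for these weaker queries. Inequality (1) and the base case of Lemma 8 need each node we move to to lead to the node we left, and an arbitrary false node need not do so. We do not know whether such unrelated errors can increase the randomized query complexity by a polynomial amount.

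The exponent of the running time in part 1 of Theorem 1 grows as $\epsilon$ decreases. We also leave open whether the polylogarithmic factor of part 2 can be achieved in polynomial time.

## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 35:804–824, 2006.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11:403–413, 1983.

[3] D. Angluin. *Learning propositional Horn sentences with hints.* Technical Report YALEU/DCS/RR-590, Yale University, 1987.

[4] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[5] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 26:1198–1211, 1998.

[6] S. Brânzei, D. Choo, and N. Recker. The sharp power law of local search on expanders. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2024.

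[7] S. M. Chan. Just a pebble game. In *Proc. 28th IEEE Conference on Computational Complexity*, 2013.

[8] S. M. Chan, M. Lauria, J. Nordström, and M. Vinyals. Hardness of approximation in PSPACE and separation results for pebble games. In *Proc. 56th IEEE Symposium on Foundations of Computer Science*, 2015. Full version arXiv:2305.19104.

[9] J. Courtiel, P. Dorbec, and R. Lecoq. *Theoretical analysis of git bisect.* arXiv:2312.13644, 2023.

[10] H. Dinh and A. Russell. Quantum and randomized lower bounds for local search on vertex-transitive graphs. *Quantum Inf. Comput.*, 10, 2010.

[11] M. Frazier and L. Pitt. Learning from entailment: an application to propositional Horn sentences. In *Proc. 10th International Conference on Machine Learning*, 1993.

[12] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM J. Comput.*, 47:1778–1806, 2018.

[13] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 26:1212–1231, 1998.

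[14] T. Huynh and J. Nordström. On the virtue of succinct proofs. In *Proc. 44th ACM Symposium on Theory of Computing*, 2012.

[15] W. Paul, R. Tarjan, and J. Celoni. Space bounds for a game on graphs. *Math. Systems Theory*, 10:239–251, 1977.

[16] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19:403–435, 1999.

[17] E. Shapiro. *Algorithmic Program Debugging.* MIT Press, 1983.

[18] X. Sun and A. C.-C. Yao. On the quantum query complexity of local search in two and three dimensions. *Algorithmica*, 55:576–600, 2009.
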